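# Depth Without Liberty: Deep Linear Mean-Field Networks Cannot Separate Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking mean-field Gaussian layers creates rich correlations even without a non-linearity. We ask whether it can also create separate modes. We show that the prediction of a deep linear mean-field network can have any number of modes, but that no depth or width can empty the valleys between them. Our main result is an inequality for the mass of a valley, with a constant that does not depend on the network. It implies that any limit in distribution with a finite moment of some positive order has an interval as its support. In particular, these networks cannot approximate a coin flip. In contrast, deep linear networks with full-covariance layers can approximate every distribution on the line. Depth therefore cannot replace weight correlations in linear networks, even for one scalar prediction at one input.

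## 1 Introduction

Farquhar, Smith and Gal (2020) argue that a deep Bayesian neural network (BNN) with independent weights can stand in for a shallower one with correlated weights. They call this the Weight Distribution Hypothesis. Their main analytical tool is the *product matrix* of a deep linear network, whose covariance becomes rich after three layers.

Their Appendix C.1 records a contrast that covariance does not explain. With Leaky ReLU activations, 12 of the 20 local product matrix entries they inspected were multi-modal. Without an activation, none of the inspected entries were. Is this a feature of those trained models, or a limit of all linear mean-field networks? The question has two readings:

> **Many Modes Hypothesis.** The prediction of a deep linear mean-field network can have any number of modes, near any prescribed locations.
>
> **Separated Modes Hypothesis.** With enough depth and width, the prediction can approximate a distribution whose mass is split by an empty interval, such as a coin flip.

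There is good reason to expect both to hold. The prediction is linear in the input, but it is a polynomial of arbitrarily high degree in the weights, and polynomials in Gaussian variables can approximate every distribution. Moment calculations also cannot refute the second hypothesis. The moments of a deep product can be dominated by rare events which disappear in the limit.

In §3 we prove the Many Modes Hypothesis with five layers. In §4 we disprove the Separated Modes Hypothesis for every target with a finite moment of some positive order. We assume nothing about the depths, widths, means or variances of the approximating networks. The proof introduces a *ring of networks*, a coupling of many copies of a network whose outputs lie exactly on a sinusoid. In §5 we show that correlations within layers remove the obstruction completely.

## 2 Related Work

For non-linear networks, Gal (2016) observed that unimodal weights can induce multi-modal predictions. Foong et al. (2020) showed that two mean-field hidden layers can approximate any continuous predictive mean and variance. Proposition 4 of Farquhar et al. (2020) concerns whole predictive marginals. These arguments use the universal approximation theorem and need a non-linear activation.

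Work on linear mean-field models has concentrated on the first two moments (Farquhar et al., 2020; Toure and Stephens, 2026; Zhang and Randrianarisoa, 2026). Whole distributions are known when each layer has centred i.i.d. weights, both at finite size (Zavatone-Veth and Pehlevan, 2021) and when depth grows with width (Bassetti et al., 2024). In that case a prediction is a scale mixture of centred Gaussians, so it is unimodal. Variational posteriors have arbitrary means and variances, and §3 shows that this conclusion then fails.

The closest general results concern Gaussian polynomials of bounded degree. Building on Carbery and Wright (2001), Nourdin and Poly (2013) showed that every non-constant limit of such polynomials has a density. This excludes a coin flip at any *fixed* depth. Their estimates deteriorate with the degree, as they must for general polynomials. Our bound is uniform in depth.

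Our proof uses classical tools: Girsanov's theorem, trigonometric interpolation and Rademacher–Menshov chaining. Revealing Gaussian variables through a Brownian motion is also standard (e.g., Eldan, 2015). Couplings that obey an exact linear constraint are studied under the name joint mixability (Wang and Wang, 2016). To our knowledge, the ring coupling is new.

## 3 Emergence of Multiple Modes in Deep Linear Mean-Field Networks

**Defining a Mean-Field Prediction:** Fix an input $\mathbf x$ and consider the network
$$\mathbf h_0=\mathbf x,\qquad \mathbf h_l=W^{(l)}\mathbf h_{l-1}+\mathbf b^{(l)},\qquad 1\le l\le L.$$
All weights and biases are independent Gaussians, each with its own mean and variance. We allow zero variances and any finite depth and widths. A *mean-field prediction* is a coordinate $X$ of $\mathbf h_L$.

This covers every entry of the product matrix $W^{(L)}\cdots W^{(1)}$. By appending a layer, it also covers every linear combination of the outputs, with or without Gaussian observation noise.

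We prove in Appendix A.1:

**Proposition 1.** *For any distinct $m_1,\dots,m_k\in\mathbb R$ and any $\epsilon>0$, there is a mean-field prediction with $L=5$ whose density is smooth and has a local maximum within $\epsilon$ of each $m_i$.*

So a non-linearity is not needed for multi-modality as such. However, the modes we construct are small ripples on a very wide distribution. We next ask whether more layers can deepen the valleys.

## 4 Separated Modes Hypothesis at Arbitrary Depth and Width

Our main result says that if both sides of an interval carry mass, then so does either the interval or the far tail.

**Proposition 2.** *There is an absolute constant $C$ such that, for every mean-field prediction $X$, all $a<b$ and all $\rho\ge2$,*
$$\Big(\Pr(X\le a)\Pr(X\ge b)\Big)^4\le C(\log\rho)^{28}\Big[\rho^2\Pr(a<X<b)+\Pr\big(|X-a|>\rho(b-a)\big)\Big].\tag{1}$$

The inequality involves only probabilities, so it passes to limits in distribution. In Appendix A.4 we prove it and deduce:

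**Proposition 3.**

1. *If mean-field predictions converge in distribution to $\mu$, and $\int|x|^\epsilon\,d\mu<\infty$ for some $\epsilon>0$, then the support of $\mu$ is an interval, possibly a single point.*
2. *There is an absolute constant $c>0$ such that no mean-field prediction gives probability at least $\frac12-c$ to both $[-\frac32,-\frac12]$ and $[\frac12,\frac32]$.*
3. *Let $p_\sigma=\sum_{i=1}^k\pi_i\,\mathcal N(m_i,\sigma^2)$ be a mixture with distinct centres. With the infimum taken over the laws $q$ of all mean-field predictions,*
$$\lim_{\sigma\to0}\ \inf_q\ \mathrm{KL}(q\,\|\,p_\sigma)=-\log\max_i\pi_i.$$

The value in the third statement is achieved by a single Gaussian on the heaviest mode. For well-separated modes, all depths and widths together do asymptotically no better than one Gaussian weight.

Such targets arise from sign ambiguity. Give a linear network a centred Gaussian prior and observe that $X^2$ plus a small Gaussian noise equals 1. As the noise vanishes, the posterior of $X$ tends to a fair coin flip on $\pm1$.

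**Defining a Ring of Networks:** We place $2n$ copies of the network at the angles $t_k=\pi k/n$, with indices taken modulo $2n$, and couple their weights. We show in Appendices A.2 and A.3:

**Lemma 1.** *Let $X$ be a mean-field prediction, let $\varphi:\mathbb R\to[0,1]$ be smooth with bounded derivatives, and let $n\ge4$ be a power of two. There are jointly distributed random variables $X^0,\dots,X^{2n-1}$ such that:*

* *(a) $X^k=c_0+c_1\cos t_k+c_2\sin t_k$ for all $k$, for some random $c_0,c_1,c_2$;*
* *(b) $\Pr(X^k\in E)\le2\Pr(X\in E)^{1/2}$ for every $k$ and every Borel set $E$;*
* *(c) for an absolute constant $C$,*
$$\big(\operatorname{Var}\varphi(X)\big)^2\le C(\log n)^{14}\ \mathbb E\sum_{k=0}^{2n-1}\big|\varphi(X^{k+1})-\varphi(X^k)\big|.$$

Intuitively, take $\varphi$ to distinguish the two sides of a valley. By (c), the ring often has copies on both sides. By (a), some copy then lies in the valley, unless the sinusoid is very large. By (b), the original network must give probability to the same region.

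The difficulty is to keep the copies on a sinusoid without making them all agree. Each weight multiplies a single unit, whose values around the ring form a sinusoid. If that sinusoid stays away from zero, we can give the copies different noise. If it has a zero, or nearly has one, we give them the same noise but push them apart with a small drift. One of these two moves is always available.

**Remark 1.** The constants are not optimized and are far too large for numerical use. Their content is that they do not depend on the network. The moment condition in Proposition 3 can be weakened to $\mu(|x|>t)=o((\log t)^{-28})$ with the same proof. We do not know whether it can be removed.

## 5 Separated Modes with Full-Covariance Layers

We now keep the layers Gaussian and independent of each other, but allow correlations within each layer. The following is a short consequence of the classical convergence of elementary symmetric polynomials to Hermite polynomials (Rubin and Vitale, 1980). We prove it in Appendix A.5.

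**Proposition 4.** *Every probability distribution on $\mathbb R$ is a limit in distribution of predictions of deep linear networks with independent full-covariance Gaussian layers.*

Apply this to a coin flip and compare with Proposition 3(2):

> **Failure of the Weight Distribution Hypothesis for Linear Networks.** There is a finite full-covariance linear network, with one output, whose prediction at one input is not a limit in distribution of mean-field predictions.

Covariance cannot detect this failure, since a single Gaussian weight matches any scalar mean and variance.

**Matrix Variate Gaussian Layers:** Such a layer has the form $ABC$, where $A$ and $C$ are deterministic and $B$ is mean-field (Farquhar et al., 2020, Proposition 2). Propositions 2 and 3 therefore also hold for linear networks with independent Kronecker-factored layers.

**Non-Linear Activations:** Let $\psi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$, and let $h=\psi(Z)$ with $Z\sim\mathcal N(0,\sigma^2)$. As $\sigma\to\infty$, the output $\psi(h)-\psi(h-1)$ tends to a fair coin flip on $\{\alpha,1\}$. This is an instance of the observation of Gal (2016). Two hidden layers thus separate modes for every $\alpha<1$, while no number of layers does so for $\alpha=1$.

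## 6 Discussion

A linear mean-field network can have many modes, but it cannot separate them. Depth does produce separated modes once it is combined with either a non-linearity or general correlations within layers. This makes precise the suggestion of Farquhar et al. (2020) that the activation matters for multi-modality, and it contradicts none of their propositions. It also shows that linear networks, although a useful guide to covariance, can be a poor guide to the shape of a non-linear network's predictions.

We have not characterized all limits of mean-field predictions. In particular, we do not know whether a non-constant limit can have an atom or be bounded.

## A Proofs

### A.1 Construction of Many Modes

*Proof of Proposition 1.* We may assume that $\epsilon$ is less than half the smallest distance between the $m_i$. Take independent variables
$$Z\sim\mathcal N(0,\sigma^2),\quad w\sim\mathcal N(1,hs^2),\quad G\sim\mathcal N(0,\nu^2),\quad u_{il}\sim\mathcal N(0,s^2),$$
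for $i\le k$ and $l\le3$. Put $M_i=u_{i1}u_{i2}u_{i3}$, $M=\sum_iM_i$ and $R=\sum_iM_im_i$, and define
$$X=wZ+\sum_iM_i(m_i-Z)+G=(w-M)Z+R+G.$$
Five layers compute $X$. The first produces $Z$, and the second produces $wZ$ and the $m_i-Z$. The last three apply the $u_{il}$ while carrying $wZ$ forward, with $G$ as the output bias.

Writing $\gamma(x;v)$ for the $\mathcal N(0,v)$ density, $X$ has the smooth density
$$p(x)=\mathbb E\,\gamma\big(x-R;\ \sigma^2(w-M)^2+\nu^2\big).$$
It suffices to arrange that $p(m_i)>p(m_i\pm\epsilon)$ for all $i$.

**Step 1: Choosing $\nu$.** Define
$$\kappa(x)=\int_{\mathbb R}\big[\gamma(x;t^2+\nu^2)-\gamma(0;t^2+\nu^2)\big]\,dt.$$
The integrand is non-positive, $\kappa$ is continuous, and $|\kappa(x)|\le C_\nu x^2$.

As $\nu\to0$, Fatou's lemma gives $\kappa(x)\to-\infty$ for $x\ne0$. For fixed $x,x'\neq0$, the difference $\kappa(x)-\kappa(x')$ stays bounded, because $|\gamma(x;v)-\gamma(x';v)|\le C_{x,x'}\min(1,v^{-3/2})$. We can therefore fix $\nu$ so that $\Psi(x)=\sum_i\kappa(x-m_i)$ satisfies $\Psi(m_i)>\Psi(m_i\pm\epsilon)$ for all $i$.

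**Step 2: Large $\sigma$.** Substitute $t=\sigma(w-M)$ in the integral over $w$. Dominated convergence gives
$$\lim_{\sigma\to\infty}\sigma\big(p(x)-p(x')\big)=\mathbb E\Big[\big(\kappa(x-R)-\kappa(x'-R)\big)\,\gamma(M-1;hs^2)\Big].$$
Up to a positive factor, this is the mean of $\kappa(x-R)-\kappa(x'-R)$ under the probability density on $u\in\mathbb R^{3k}$ proportional to $e^{-I(u)/(2s^2)}$, where
$$I(u)=|u|^2+(M-1)^2/h.$$

**Step 3: Small $h$ and $s$.** As $s\to0$, this density concentrates on the minimizers of $I$. Its moments stay bounded because $I(u)\ge|u|^2$. By the AM–GM inequality,
$$|u|^2\ge3\sum_i|M_i|^{2/3}\ge3|M|^{2/3}.$$
The second inequality is strict if two of the $M_i$ are non-zero. Both are equalities for a suitable $u$ that puts all of $M$ on one index. Hence a minimizer has at most one non-zero $M_i$. It also has $|M-1|\le\sqrt{3h}$, since $\min I\le3$.

The density is symmetric in the indices $i$. So for small $h$, and then small $s$, the mean in Step 2 is arbitrarily close to $(\Psi(x)-\Psi(x'))/k$. This is positive for each of the pairs $(x,x')=(m_i,m_i\pm\epsilon)$. Taking $\sigma$ large completes the proof. ∎

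### A.2 Two Moves That Preserve Sinusoids

Let $n\ge4$ be a power of two and put $J=\log_2(2n)$. Let $U\subset\mathbb R^{2n}$ be the space of vectors $(c_0+c_1\cos t_k+c_2\sin t_k)_k$. Products of vectors are taken coordinatewise.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. For each $\beta\in U$ one can choose, measurably in $\beta$, vectors $e\in\mathbb C^{2n}$ and $r\in\mathbb R^{2n}$ such that $|e_k|=1$ for all $k$,*
$$\beta\operatorname{Re}e,\quad\beta\operatorname{Im}e,\quad\beta r\ \in U,$$
*and one of the following holds:*

* *(Noise move) $r=0$, and $|\operatorname{Im}(e_k\bar e_0)|\ge1/\sqrt2$ for some $k$.*
* *(Drift move) $e\equiv1$, $\ \sum_k(-1)^kr_k=1$, and $\|r\|_1\le C_0J$.*

*Proof.* If $\beta$ is constant, use the noise move with $e_k=\exp(it_k)$. Otherwise $\beta_k=\beta(t_k)$, where
$$\beta(t)=c\,\big(\cos(t-\alpha)-h\big),\qquad c\ne0,\quad h\ge0.$$
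This function has a complex zero $\tau$ with $y=\operatorname{Im}\tau\ge0$. If $h\le1$, take $\tau=\alpha+\arccos h$. If $h>1$, take $\tau=\alpha+iy$ with $\cosh y=h$.

**Case $y>8/n$.** Put $z=\exp(it)$ and $\zeta=\exp(i\alpha-y)$, and let
$$e(t)=\frac{z-\zeta}{1-\bar\zeta z},\qquad e_k=e(t_k),\qquad r=0.$$
Then $|e(t)|=1$. The function $\beta(t)$ is a constant multiple of $|z-\zeta|^2=(z-\zeta)(1-\bar\zeta z)/z$. So $\beta(t)e(t)$ is a multiple of $(z-\zeta)^2/z$, whose real and imaginary parts lie in $U$.

The argument of $e(t)$ increases by $2\pi$ around the circle, with derivative
$$\frac{1-|\zeta|^2}{|z-\zeta|^2}\le\coth\frac y2\le1+\frac2y\le\frac n2.$$
It therefore increases by at most $\pi/2$ between consecutive $t_k$. Hence some $e_k\bar e_0$ has argument in $[\pi/4,3\pi/4]$, which gives the noise move.

**Case $y\le8/n$.** Take $e\equiv1$ and $r_k=(-1)^k\operatorname{Re}\chi(\tau-t_k)$, where
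$$\chi(u)=\frac1{2n}\Big(1+2\sum_{j=1}^{n-1}\cos ju+\cos nu\Big)=\frac{\sin(nu)\cot(u/2)}{2n}.$$
The first expression gives $\sum_k\chi(\tau-t_k)=1$, so $\sum_k(-1)^kr_k=1$.

For $|\operatorname{Im}u|\le8/n$ and $|\operatorname{Re}u|\le\pi$, the first expression is bounded by $\cosh8$ and the second by $C/(n|\operatorname{Re}u|)$. Summing over the grid gives $\|r\|_1\le C_0J$.

Finally, we have
$$\beta(t)=2c\sin\frac{\tau-t}2\,\sin\Big(\frac{\tau+t}2-\alpha\Big),\qquad \sin n(\tau-t_k)=(-1)^k\sin n\tau.$$
It follows that
$$\beta(t_k)\,(-1)^k\chi(\tau-t_k)=\frac{c\sin n\tau}{2n}\big[\sin(\tau-\alpha)+\sin(t_k-\alpha)\big],$$
which also holds by continuity when $\tau$ is a grid point. Taking real parts gives $\beta r\in U$. ∎

### A.3 Construction of the Ring

*Proof of Lemma 1.*

**Step 1: Affine coordinates.** List the $N$ weights and biases layer by layer, as $w_j=\mu_j+\sigma_jZ_j$ with independent standard Gaussians $Z_j$. Then $X=f(Z_1,\dots,Z_N)$ for a polynomial $f$ that is affine in each coordinate.

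Let $h_j$ be the value of the unit that $w_j$ multiplies, with $h_j=1$ for a bias, and put $Y_j=\sigma_jh_jZ_j$. Each non-input unit is the sum of $\mu_jh_j+Y_j$ over its incoming weights and bias. By induction on the layer, there are deterministic affine functions $\beta_j$ and $g$ such that
$$Y_j=\beta_j(Y_1,\dots,Y_{j-1})\,Z_j,\qquad X=g(Y_1,\dots,Y_N).\tag{2}$$
This is where the mean-field assumption matters: each $Z_j$ multiplies only one unit.

**Step 2: Measuring disagreement.** For $x\in\mathbb C^{2n}$, define the Euclidean seminorm
$$\|x\|_*^2=\sum_{l=0}^{J-1}\ \sum_{j=0}^{2^{J-l}-1}\big|x_{(j+1)2^l}-x_{j2^l}\big|^2.$$
The binary expansion of $k$ writes $x_k-x_0$ as a sum of at most one increment from each level $l$. Also, each level contributes at most $4\|x\|_2^2$. Therefore
$$|x_k-x_0|\le\sqrt J\,\|x\|_*,\qquad\|x\|_*\le2\sqrt J\,\|x\|_1.\tag{3}$$
For $x\in[0,1]^{2n}$, the triangle inequality gives
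$$\|x\|_*^2\le J\sum_k|x_{k+1}-x_k|.\tag{4}$$
Set $K=2C_0J^{3/2}$ and $\eta=(12K^3)^{-2}$.

**Step 3: The coupling.** We generate the $j$th weight during the time interval $[j-1,j]$. For $s$ in this interval, $z\in\mathbb R^{j-1}$ and $w\in\mathbb R$, let
$$F_j(s,z,w)=\mathbb E\,\varphi\Big(f\big(z,\ w+\sqrt{j-s}\,Z_j,\ Z_{j+1},\dots,Z_N\big)\Big).$$
This solves the backward heat equation in $(s,w)$, and $F_j(j,z,w)=F_{j+1}(j,(z,w),0)$. For fixed $z$, its derivatives in $w$ are bounded, because $f$ is affine in its $j$th coordinate.

Let $B$ be a complex Brownian motion with independent standard real and imaginary parts. We construct real processes $\xi^k$ on $[0,N]$, starting at 0. Copy $k$ uses the variables $Z_j^k=\xi^k_j-\xi^k_{j-1}$, which determine $Y^k_j$ and $X^k$ through (2). During the $j$th interval, write
$$p_s^k=F_j\big(s,Z^k_{<j},\xi^k_s-\xi^k_{j-1}\big),\qquad\Delta_s^k=\partial_wF_j\big(s,Z^k_{<j},\xi^k_s-\xi^k_{j-1}\big).$$
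Each $p^k$ is continuous and lies in $[0,1]$. It starts at $\bar p=\mathbb E\varphi(X)$ and ends at $\varphi(X^k)$. Put
$$u_s=\Delta^0_s,\qquad A_s=\int_0^su_{s'}^2\,ds',\qquad S_s=\|(p_s^k)_k\|_*^2.$$
Let $T$ be the first time that $A$ or $S$ reaches $\eta$, with $T=N$ if neither does.

Suppose inductively that $(Y_i^k)_k\in U$ for all $i<j$. Since $U$ is a linear space containing the constants, the vector $\beta=(\beta_j(Y^k_{<j}))_k$ lies in $U$. Take $e$ and $r$ from Lemma 2, and during the $j$th interval let
$$d\xi_s^k=\operatorname{Re}(\bar e_k\,dB_s)+\theta_s^k\,ds,\qquad\theta_s^k=r_k\,u_s\,\mathbf 1_{\{s<T\}}.$$
Given the past at time $j-1$, the equation without the indicator has Lipschitz coefficients. We solve it up to $T$ and continue without drift. Then
$$(Y_j^k)_k=\beta\operatorname{Re}\big(\bar e\,(B_j-B_{j-1})\big)+\beta r\int_{j-1}^ju_s\mathbf 1_{\{s<T\}}\,ds\ \in U,$$
which continues the induction. Since $g$ is affine, $(X^k)_k\in U$. This proves (a).

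**Step 4: The law of each copy.** By Lévy's characterization, $B^k=\int\operatorname{Re}(\bar e_k\,dB)$ is a standard Brownian motion. Moreover $\int_0^N(\theta^k)^2ds\le K^2\eta\le1$. Define
$$\Lambda_k=\exp\Big(-\int_0^N\theta^k\,dB^k-\frac12\int_0^N(\theta^k)^2\,ds\Big).$$
By Girsanov's theorem, $\xi^k$ is a standard Brownian motion after reweighting by $\Lambda_k$. Under that measure, $X^k$ has the law of $X$.

The bound on $\int(\theta^k)^2$ gives $\mathbb E\Lambda_k^2\le\exp(1)$ and $\mathbb E\Lambda_k^{-1}\le\exp(1)$. By Cauchy–Schwarz,
$$\Pr(X^k\in E)\le\big(\mathbb E\Lambda_k^{-1}\big)^{1/2}\big(\mathbb E[\Lambda_k\mathbf 1_{\{X^k\in E\}}]\big)^{1/2}\le2\Pr(X\in E)^{1/2}.$$
This proves (b). In the same way, using $|p_N^0-\bar p|\le1$,
$$\operatorname{Var}\varphi(X)=\mathbb E\big[\Lambda_0(p_N^0-\bar p)^2\big]\le2\big(\mathbb E(p_N^0-\bar p)^2\big)^{1/2}.\tag{5}$$

**Step 5: Either move separates the copies.** Itô's formula gives $dp^k=\Delta^k\,d\xi^k$. Apply it also to $(p^k)^2$, with localization and the bound $2|\Delta^k\theta^k|\le\frac12(\Delta^k)^2+2(\theta^k)^2$. This gives $\mathbb E\int_0^N(\Delta^k)^2ds\le6$, so all stochastic integrals below are true martingales.

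Define
$$D_s=\|(\Delta^k_se_k)_k\|_*^2,\qquad H_s=\sum_k(-1)^kp_s^k,\qquad\mathcal A=\mathbb EA_T,\qquad\mathcal D=\mathbb E\int_0^TD_s\,ds.$$
We claim that before $T$ the drift of $H$ is at least $\frac12(u^2-K^2D)$.

During a noise move the drift is zero. For the index $k$ given by Lemma 2, (3) yields
$$|u|/\sqrt2\le|\Delta^ke_k-\Delta^0e_0|\le\sqrt{JD}.$$
Hence $u^2\le K^2D$, and the claim holds.

During a drift move, Lemma 2 and (3) show that the drift is
$$u\sum_k(-1)^kr_k\Delta^k=u^2+u\sum_k(-1)^kr_k(\Delta^k-\Delta^0)\ge u^2-K|u|\sqrt D\ge\tfrac12(u^2-K^2D).$$
This proves the claim. Since $H_0=0$, we obtain
$$\mathcal A\le2\,\mathbb EH_T+K^2\mathcal D.\tag{6}$$

Next, the drift of $S$ is $D+2\langle p,\Delta\theta\rangle_*$. Before $T$ we have $\|p\|_*\le\sqrt\eta$, and (3) gives
$$\|\Delta\theta\|_*\le K|u|\max_k|\Delta^k|\le K|u|\big(|u|+K\sqrt D\big).$$
The drift of $S$ is therefore at least
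$$D-K\sqrt\eta\,\big(3u^2+K^2D\big)\ \ge\ \frac D2-\frac{u^2}{4K^2}.$$
Since $S_0=0$, it follows that $K^2\mathcal D\le2K^2\,\mathbb ES_T+\mathcal A/2$. Substituting in (6),
$$\mathcal A\le4\,\mathbb EH_T+4K^2\,\mathbb ES_T.\tag{7}$$

**Step 6: Conclusion.** Let $V=\mathbb E\sum_k|\varphi(X^{k+1})-\varphi(X^k)|$. After $T$ there is no drift, so $H$ is a martingale and $S$ is a submartingale. Pairing adjacent terms in $H_N$, and using (4) for $S_N$, we get
$$\mathbb EH_T=\mathbb EH_N\le V,\qquad\mathbb ES_T\le\mathbb ES_N\le JV\le KV.$$
By (7), $\mathcal A\le8K^3V$.

On the event $\{T<N\}$ we have $A_T+S_T\ge\eta$, so $\Pr(T<N)\le9K^3V/\eta$. Itô's formula also gives
$$\mathbb E(p_T^0-\bar p)^2\le\mathbb E\int_0^T\big(u^2+2|u\theta^0|\big)\,ds\le(1+2K)\mathcal A.$$
Combining these,
$$\mathbb E(p_N^0-\bar p)^2\le\Pr(T<N)+\mathbb E(p_T^0-\bar p)^2\le CK^9V.$$
Since $K^9\le C(\log n)^{14}$, equation (5) now proves (c). ∎

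### A.4 The Valley Inequality and Its Consequences

*Proof of Proposition 2.* Write
$$\delta_1=\Pr(a<X<b),\qquad\delta_2=\Pr\big(|X-a|>\rho(b-a)\big).$$
Choose a smooth non-decreasing $\varphi$ equal to 0 on $(-\infty,a]$ and to 1 on $[b,\infty)$. Comparing $X$ with an independent copy shows that $\operatorname{Var}\varphi(X)\ge\Pr(X\le a)\Pr(X\ge b)$. Apply Lemma 1 with a power of two $n\in[5\rho,10\rho)$.

Call the ring *good* if no $X^k$ lies in $(a,b)$, and $|X^k-a|\le\rho(b-a)$ at the four angles $0,\pi/2,\pi,3\pi/2$. By Lemma 1(b), the ring fails to be good with probability at most $4n\sqrt{\delta_1}+8\sqrt{\delta_2}$.

In a good ring, $|c_1|,|c_2|\le\rho(b-a)$. Adjacent outputs then differ by at most
$$\sqrt2\,\rho(b-a)\,\pi/n<b-a.$$
So all outputs lie on the same side of $(a,b)$, and the sum in Lemma 1(c) is zero.

In any ring that sum is at most 2, because $\varphi$ is monotone and a sinusoid is monotone on each of two complementary arcs. Lemma 1(c) therefore gives
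$$\big(\Pr(X\le a)\Pr(X\ge b)\big)^2\le C(\log\rho)^{14}\big(\rho\sqrt{\delta_1}+\sqrt{\delta_2}\big).$$
Squaring proves (1). ∎

*Proof of Proposition 3.*

(1) If the support is not an interval, there are $a<b$ with $\mu([a,b])=0$ and positive mass on both sides. Passing to the limit in (1), with $\rho$ fixed, gives
$$0<\big(\mu(-\infty,a)\,\mu(b,\infty)\big)^4\le C(\log\rho)^{28}\,\mu\big(|x-a|\ge\rho(b-a)\big).$$
By Markov's inequality, the right side tends to zero as $\rho\to\infty$. This is a contradiction.

(2) Take $a=-\frac12$, $b=\frac12$ and $\rho=2$. For a prediction with the stated property, both probabilities on the right of (1) are at most $2c$. Thus $(\frac12-c)^8\le C'c$ for an absolute constant $C'$, which fails for small $c$.

(3) The law $q=\mathcal N(m_i,\sigma^2)$ is that of a mean-field prediction, and $p_\sigma\ge\pi_iq$. So the infimum is at most $-\log\max_i\pi_i$.

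Conversely, let $\sigma_j\to0$ and let $q_j$ be laws of mean-field predictions with $\mathrm{KL}(q_j\|p_{\sigma_j})$ bounded. For any event $E$, the data processing inequality gives
$$q(E)\log\frac1{p(E)}\le\mathrm{KL}(q\|p)+\log2.$$
Hence the mass of $q_j$ outside any neighbourhood of $\{m_1,\dots,m_k\}$ tends to zero. The sequence is therefore tight, and by part (1) each subsequential limit is a point mass at some $m_i$. The divergence is jointly lower semicontinuous under weak convergence, so along that subsequence its lower limit is at least $-\log\pi_i$. ∎

### A.5 Universality of Full-Covariance Layers

*Proof of Proposition 4.* Let $G$ be a standard Gaussian. Finitely supported laws are weakly dense, and each is the law of a step function of $G$. Polynomials are dense in Gaussian $L^2$. So it suffices to approximate the law of
$$\sum_{j=0}^da_j\,\mathrm{He}_j(G)/j!,$$
where the Hermite polynomials are defined by $\exp(xt-t^2/2)=\sum_j\mathrm{He}_j(x)t^j/j!$.

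Let $v_0,\dots,v_d$ be the standard basis of $\mathbb R^{d+1}$. Let $Q$ be the shift with $Qv_j=v_{j+1}$ for $j<d$ and $Qv_d=0$. With independent standard Gaussians $Z_l$, take the independent Gaussian layers
$$W^{(l)}=I+L^{-1/2}Z_l\,Q,\qquad1\le l\le L.$$
These commute and $Q^{d+1}=0$, so
$$W^{(L)}\cdots W^{(1)}=\exp\Big(\sum_{j=1}^d\frac{(-1)^{j-1}}j\,Q^j\,L^{-j/2}\sum_{l=1}^LZ_l^{\,j}\Big).$$
The normalized sum $L^{-j/2}\sum_lZ_l^{\,j}$ is a standard Gaussian for $j=1$. By the law of large numbers, it tends to 1 for $j=2$ and to 0 for $j\ge3$. The product therefore converges in distribution to
$$\exp(GQ-Q^2/2)=\sum_{j=0}^d\mathrm{He}_j(G)\,Q^j/j!.$$
Use the input $v_0$ and append the deterministic layer $(a_0,\dots,a_d)$. This gives the required limit. Adding sufficiently small independent Gaussian noise to every weight makes all layer covariances non-singular without changing the limit. ∎
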